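# Almost Nothing Can Be Skipped: Predicting K Steps of AdamW or Muon Takes Nearly K Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive methods such as PrePO watch an optimizer for a few steps and extrapolate to where $K$ steps on the same batch would end. We ask how many gradient evaluations any such predictor needs, and show that for AdamW and Muon the worst-case answer is nearly all $K$. For every $\delta>0$ there is a fixed relative accuracy that no randomized predictor attains reliably with $(1-\delta)K$ queries. The hard losses are strongly convex, have condition number polylogarithmic in $K$, and need only three parameters for AdamW or one $3\times2$ matrix for Muon. The result includes momentum, bias correction, weight decay and Newton–Schulz orthogonalization. It also gives a dichotomy for steepest descent in smooth geometries of fixed dimension at least three: $O(\log K)$ queries suffice if the norm is Euclidean, and nearly $K$ are needed otherwise. For exact Muon we determine the best worst-case error, at every horizon and query budget, to within two steps.

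## 1 Introduction

Reusing a rollout batch for $K$ updates costs $K$ backward passes. PrePO (Swapnil et al., 2026) pays for two, fits a trend to the two observed motions, and extends it to a predicted endpoint before taking one corrective step. Its error bound depends on how far the skipped motions depart from the trend. That analysis leaves open whether a better predictor, a larger budget or a well-behaved loss could guarantee a small error.

There is good reason to hope so. On a smooth convex loss in fixed dimension, the endpoint of gradient descent can be predicted from $O(\log K)$ queries. AdamW and Muon average their gradients over time, which might seem to make their paths more regular still. This leads to our question: **on a smooth, strongly convex loss, can any method locate the endpoint of AdamW or Muon at a fraction of the cost of running them?**

We prove that none can. Once the required relative accuracy is a small enough constant, a predictor cannot save even one percent of the gradient evaluations. This holds although the step size is far below the stability limit, the loss falls at every step, and the minimizer can be found with polylogarithmically many queries.

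## 2 Related Work

Weight prediction (Chen et al., 2018), projective integration (Gear and Kevrekidis, 2003) and PrePO all replace a run of small steps by an extrapolation. On convex quadratics, Chebyshev approximation reproduces $K$ gradient steps with about $\sqrt K$ gradients (Sachdeva and Vishnoi, 2014), and stabilized integrators exploit the same effect (Eftekhari et al., 2018). The closest negative result is Proposition 1 of Swapnil et al. It concerns two probes, and its later motions are arbitrary numbers that need not come from an optimizer or a loss.

**Lower bounds and instability.** Oracle lower bounds in optimization concern minimizers or stationary points (Nemirovski and Yudin, 1983; Guzmán and Nemirovski, 2015), which are cheap to find on our losses. Gradient descent on convex losses is nonexpansive (Hardt et al., 2016). In contrast, accelerated methods (Attia and Koren, 2021) and mirror descent (Vansover-Hager et al., 2026) can be exponentially sensitive to initialization, and convex gradient flows in non-Euclidean norms need not contract (Ohta and Sturm, 2012; Ohta, 2023). Sensitivity alone does not bound the number of queries, since a predictor knows the initial point exactly.

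Our amplification step builds on Ohta and Sturm's observation that the local inner product governing such a flow depends on the gradient. Hiding small perturbations between query points is standard in the complexity of initial-value problems (see Kacewicz, 2017). We combine these ideas with additive secret sharing and the interpolation theorem of Taylor et al. (2017).

## 3 Background: Optimizers and Predictors

Let $f$ be the loss on a fixed batch, $g_k=\nabla f(\theta_k)$, and $|\cdot|$ the Euclidean or Frobenius norm. We study updates
$$
\theta_{k+1}=(1-\eta\lambda)\theta_k-\eta z_k,\qquad z_k=\Psi(m_k,m_k'),\tag{1}
$$
$$
m_k=\frac{\sum_{j=0}^k a_{k-j}\,g_j}{\sum_{j=0}^k a_{k-j}},\qquad
m_k'=\frac{\sum_{j=0}^k a'_{k-j}\,\omega(g_j)}{\sum_{j=0}^k a'_{k-j}}.
$$
The weights are nonnegative, $a_0,a_0'>0$, and $a_i,a_i'=O(q^i)$ for some $q\in(0,1)$. We use three instances.

- **AdamW** (Loshchilov and Hutter, 2019) has $a_i=\beta_1^i$ and $a_i'=\beta_2^i$. Coordinatewise, $\omega(g)=g^2$ and $\Psi=m/(\sqrt{m'}+\epsilon_{\rm opt})$, with $\epsilon_{\rm opt}>0$. The denominators of $m_k,m_k'$ are the bias corrections.
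- **Muon** (Jordan et al., 2024) has $\Psi(m)=U\psi(\Sigma/|m|)V^\top$ for $m=U\Sigma V^\top$, with $\psi(0)=0$ and plain or Nesterov momentum. Exact Muon has $\psi=1$ on $(0,1]$. Implementations use a Newton–Schulz polynomial.
- **Steepest descent** in a norm with dual $\|\cdot\|_*$ has $\Psi=\nabla(\frac12\|\cdot\|_*^2)$. Its normalized form has $\Psi=\nabla\|\cdot\|_*$.

A *predictor* knows the optimizer, $\theta_0$, $K$ and the family from which $f$ is drawn. It makes adaptive, possibly random queries at arbitrary points and outputs $\hat\theta$. A query returns the value and gradient of $f$. Our lower bounds also hold if it returns everything determined by $f$ in an arbitrarily small neighbourhood of the point.

## 4 Motivation: A Changing Metric Can Amplify Errors

Under a constant gradient $g$, the motion is $\Phi(g)=\Psi(g,\omega(g))$. Write $M=D\Phi$. Ignoring decay, the gap $\zeta$ between two nearby slow trajectories obeys roughly $\zeta'=-M(g)\nabla^2f\,\zeta$. If $M$ is constant and positive definite, convexity makes $\langle M^{-1}\zeta,\zeta\rangle$ decrease.

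For AdamW and Muon, $M$ changes with the gradient. A convex loss can hold $\zeta$ in one direction while that direction becomes longer in the metric $M^{-1}$, and rotate $\zeta$ elsewhere before the metric changes back. Each such cycle enlarges the gap.

## 5 The Construction: Amplify, Interpolate, then Hide

**Amplify.** We design two branches that share most of their history. They separate by about $K^{-9}$ of the total move and end a constant fraction of it apart.

**Interpolate.** We show that one smooth, strongly convex function has the prescribed gradients along both branches of the discrete optimizer, with its moment estimates included.

**Hide.** Near almost every shared iterate we tilt the loss inside a small ball. The tilts are random shares whose sum selects the branch. A query sees at most one share, and one unread share conceals the sum.

## 6 Prediction Limits and Matching Guarantees

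Fix $\delta>0$ and a bound on the total decay $\eta\lambda K$. Proposition 1 and Theorem 1 give an $\varepsilon>0$ with the following property for AdamW and Muon. For all large $K$, every predictor making at most $(1-\delta)K$ queries satisfies
$$
\Pr\bigl(|\hat\theta-\theta_K|\ge\varepsilon\,|\theta_K-\theta_0|\bigr)\;\ge\;\frac12-\frac1K
$$
on some strongly convex loss with $L$-Lipschitz gradient. Both its condition number and $\eta LK$ are at most $(\log K)^C$. Running the optimizer takes $K$ queries, so the leading constant is optimal. For AdamW, Proposition 3 shows that the bound on $\eta LK$ cannot be lowered to $o(\log K)$.

Theorem 2 covers short horizons and large errors. For exact Muon on smooth convex losses, the best worst-case error with $N\le K-3$ queries lies between $(K-N-2)\eta$ and $(K-N)\eta$ in operator norm. The upper value comes from taking $N$ real steps and stopping.

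**Table 1.** Queries needed on smooth convex losses in fixed dimension for error $\varepsilon K|\theta_1-\theta_0|$. In the lower bounds $\varepsilon$ depends on $\delta$ but not on $K$.

| Optimizer | Queries | Result |
|---|---|---|
| Gradient descent | $O(\log K)$ | Proposition 2 |
| AdamW, $d\ge3$ | more than $(1-\delta)K$ | Theorem 1 |
| Muon, size at least $3\times2$ | more than $(1-\delta)K$ | Theorem 1 |
| Smooth non-Euclidean steepest descent, $d\ge3$ | more than $(1-\delta)K$ | Corollary 1 |

## 7 Discussion and Conclusion

Smoothness, strong convexity and a stable step size do not justify skipping steps of AdamW or Muon. A guarantee needs further structure, such as a Hessian that does not rotate along the path, or a horizon so short that $\eta LK$ is small.

These are worst-case results in exact arithmetic, starting from a fresh optimizer state. In Theorem 1 the accuracy $\varepsilon$ is small and the horizon is large, and we obtain a sharp error only for exact Muon. The results do not contradict the accuracy measured for PrePO on language models, nor the possibility that an inaccurate prediction still helps training.

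## A Amplifying Gradients: Condition and Optimizer Forms

This appendix isolates the property used by the construction and checks it for each optimizer. Recall that $\Phi(g)=\Psi(g,\omega(g))$ and $M=D\Phi$.

**Assumption 1 (Amplifying gradient).** There is $g_*\in\mathbb R^d$ such that $\omega$ and $\Psi$ are $C^\infty$ near $g_*$ and $(g_*,\omega(g_*))$, and $v_*=-\Phi(g_*)$ satisfies $\langle g_*,v_*\rangle<0$. Put $M_*=M(g_*)$. There are subspaces $G\ni g_*$ and $X\subset\operatorname{range}M_*$, with $\dim X\ge2$, such that the following hold.

**(a)** Either $M_*$ is invertible, or $\Psi$ depends only on $m$ and is invariant under positive scaling.

**(b)** $\Phi(g)\in G$ for $g\in G$ near $g_*$. For $(g,v)\in G\times G$ near $(g_*,v_*)$ there are a linear map $S:X\to\mathbb R^d$ and a vector $\mathbf n$, both smooth in $(g,v)$, such that for all $y\in X$,
$$
M(g)Sy-y\in\mathbb Rv,\quad\langle Sy,v\rangle=0,\quad M(g)\mathbf n\in\mathbb Rv,\quad\langle\mathbf n,v\rangle=1.
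$$
Moreover, $\langle Sy,y'\rangle$ is an inner product on $X$. Write $Q_{g,v}(y)=\langle Sy,y\rangle$.

**(c)** Let $\kappa(w,y)$ be the derivative of $g\mapsto\log Q_{g,-\Phi(g)}(y)$ at $g_*$ in direction $w$. There are finitely many $w_i\in G$ and $y_i\in X\setminus\{0\}$ with
$$
\sum_iw_i=0,\qquad\langle w_i,v_*\rangle=\langle w_i,y_i\rangle=0,\qquad\sum_i\kappa(w_i,y_i)\ne0.
$$

Here $Q$ plays the role of the metric $M^{-1}$ across the direction of travel, and (c) describes the cycle of Section 4.

**Lemma 1 (Cubic criterion).** Let $\Phi=\nabla h$ near $g_*$, $W=v_*^\perp$ and $\mathcal C=D^3h(g_*)$. Suppose that $M_*$ is positive definite on $W$, and that $\mathcal C(u,u,u)/\langle M_*u,u\rangle$ is not a linear function of $u\in W$. Then (b) and (c) hold with $G=\mathbb R^d$ and $X=M_*W$.

*Proof.* The map $(\gamma,s)\mapsto(M(g)\gamma-sv,\langle\gamma,v\rangle)$ is injective at $(g_*,v_*)$, hence invertible nearby. Let $Sy$ and $\mathbf n$ be the $\gamma$-parts of the preimages of $(y,0)$ and $(0,1)$. The form $\langle Sy,y'\rangle=\langle Sy,MSy'\rangle$ is symmetric. At the base point $SM_*u=u$ for $u\in W$, so it is positive definite on $X$. This gives (b).

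For $y=M_*u$ the multiplier $s$ vanishes at the base point. Differentiating $MSy-sv=y$ and pairing with $u$ therefore gives
$$
\kappa(w,M_*u)=-\mathcal C(w,u,u)/\langle M_*u,u\rangle.
$$
The ratio in the hypothesis is nonlinear on some plane in $W$. Parametrize the $M_*$-unit circle of that plane by angle as $e(\vartheta)$. Then $p=\mathcal C(e,e,e)$ is the sum of a first harmonic $p_1$ and a nonzero third harmonic $p_3$. Since $e''=-e$,
$$
\mathcal C(e,e',e')=(p''+3p)/6=p_1/3-p_3.
$$
Choose $\vartheta_0$ with $p_3(\vartheta_0)\ne0$. For $i=0,1,2$ put $\vartheta_i=\vartheta_0+2\pi i/3$, $w_i=e(\vartheta_i)$ and $y_i=M_*e'(\vartheta_i)$. Then $\sum w_i=0$, the orthogonality conditions hold, and $\sum\kappa(w_i,y_i)=3p_3(\vartheta_0)\neq0$. ∎

**Proposition 1 (Optimizer forms).** Assumption 1 holds, for any momentum weights, for:

1. AdamW on $\mathbb R^d$, $d\ge3$;
2. Muon on $3\times2$ matrices, either exact or with a polynomial $\psi$ that is positive on $(0,1)$ and has $\psi'(0)\ne\psi(1)$, as the standard Newton–Schulz polynomial does;
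3. steepest descent, normalized or not, in dimension $d\ge3$, for every non-Euclidean norm whose dual is $C^\infty$ away from $0$, and for $\ell_p$ with $1<p<\infty$, $p\ne2$.

*Proof.* (1) Take $g_*$ to be any positive multiple of $(1,\dots,1)$. Near it, $\Phi(g)_i=g_i/(g_i+\epsilon_{\rm opt})$ is a gradient map. The matrix $M_*$ is a positive multiple of $I$, and $\mathcal C(u,u,u)$ is a nonzero multiple of $\sum u_i^3$. The three permutations of $(2,-1,-1)$, padded with zeros, lie in $W$ and sum to zero. The ratio in Lemma 1 has the same nonzero value on all three, so it is not linear.

(2) Let $G$ be the diagonal matrices and $X=\operatorname{span}(E_{31},E_{32})$. The map $\Phi$ is smooth at full-rank matrices and scale invariant. At $g=\operatorname{diag}(\sigma_1,\sigma_2)$ with $\sigma_i>0$, a third-row perturbation changes $g^\top g$ only at second order. Hence
$$
M(g)E_{3i}=b_iE_{3i},\qquad b_i=\psi(\sigma_i/|g|)/\sigma_i>0.
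$$
So (b) holds with $SE_{3i}=E_{3i}/b_i$ and $\mathbf n=g/\langle g,v\rangle$.

The ratio $b_1/b_2$ depends only on the direction of $g$. It equals $1$ when $\sigma_1=\sigma_2$ and does not tend to $1$ as $\sigma_1/\sigma_2\to0$. Choose $g_*$ where its derivative is nonzero. A nonzero $w\in G\cap v_*^\perp$ is not parallel to $g_*$, so
$$
\kappa(w,E_{31})+\kappa(-w,E_{32})=-\partial_w\log(b_1/b_2)\ne0.
$$

(3) Write a level surface of $h$ as a graph over its tangent plane. Its quadratic Taylor term is a nonzero multiple of $\langle M_*u,u\rangle$. Modulo multiples of that term, its cubic term is a nonzero multiple of $\mathcal C(u,u,u)$. The hypotheses of Lemma 1 therefore depend only on the dual unit sphere. For $\ell_p$ this sphere is locally a level surface of $\sum g_i^{p/(p-1)}$, and the computation in (1) applies.

In general we use the Maschke–Pick–Berwald theorem (Nomizu and Sasaki, 1994). It states that a connected smooth hypersurface of $\mathbb R^d$, $d\ge3$, with nondegenerate second fundamental form lies in a quadric if its cubic term is divisible by its quadratic term at every point.

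The positively curved part of the dual sphere is open and nonempty. If Lemma 1 applied nowhere on it, each of its components would lie in a quadric whose curvature is everywhere positive. By continuity of curvature such a component is closed, so it is the whole sphere. The sphere would then be an ellipsoid, a contradiction.

Finally, (a) holds for the normalized method by scale invariance. For the other method, $M_*g_*=-v_*$ and positivity on $W$ make $M_*$ invertible. ∎

The lower bounds pass to larger matrices and more coordinates with the same constants. Add an isotropic quadratic in the extra entries and start them at zero, where AdamW and Muon leave them.

## B Two Branches on One Convex Loss

Let Assumption 1 hold and let $\nu\in[0,\Lambda]$. Constants in $O(\cdot)$ depend only on the optimizer and $\Lambda$. Put
$$
\rho(t)=e^{-1/\sqrt t},\qquad\varphi(t)=-\tfrac25t^{-5/2}.
$$
We write $O_*(\rho^j)$ for $O(t^{-C}\rho(t)^j)$ with an absolute constant $C$. Integration up to time $t$ preserves such bounds, because $t^{-C}\rho^j$ increases near $0$.

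Fix a small $T>0$ and a branching time $t_\circ\in(0,T)$ with $\varphi(t_\circ)\in\mathbb Z$. How small $T$ must be will not depend on $t_\circ$.

### B.1 Reference path and growing perturbation

Rescale the $w_i$ by a common real factor so that $\sum\kappa(w_i,y_i)=2$. Let $w$ be a smooth 1-periodic curve that runs around the polygon with edges $w_i$, rests at every vertex, and vanishes near argument $0$. Let $y$ be a smooth 1-periodic curve in $X\setminus\{0\}$ that equals $y_i$ while $w$ crosses edge $i$. It exists because $\dim X\ge2$. Then $\langle w',y\rangle=0$, and there is a periodic function $A$ with $A'=\frac12\kappa(w',y)-1$.

For a small fixed $c_0>0$, put $\bar g(t)=(1-c_0t)g_*$ on $[-1,1]$. Solve $\bar x'=\bar v:=-\nu\bar x-\Phi(\bar g)$ with $\bar x(0)=0$. Then $\bar v=e^{-\nu t}v_*+O(c_0)$, so
$$
\langle\bar g',\bar v\rangle\ge8c_1\tag{2}
$$
for a constant $c_1>0$. Let $\Pi_t$ be the orthogonal projection onto $\bar v(t)^\perp$. On $[-1,T]$ define
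$$
g=\bar g+o,\quad o(t)=\mathbf 1_{t\ge t_\circ}\,t^2\,\Pi_tw(\varphi(t)),\quad x'=v:=-\nu x-\Phi(g),\quad x(0)=0.
$$
All these curves lie in $G$, and $v'=-\nu v-M(g)g'$. For $t\ge t_\circ$,
$$
v-\bar v=O(t^2),\qquad g'=t^{-3/2}w'(\varphi)+O(t^{-1/2}),\qquad\langle g',v\rangle=O(1).\tag{3}
$$
The second estimate uses $\Pi_tw'=w'+O(t)$, and the third uses $\Pi_tw'\perp\bar v$.

**Lemma 2 (Growing perturbation).** There are smooth $\zeta,\Gamma$ on $[t_\circ,T]$ with $\zeta(t_\circ)\in X$, $\zeta=O(\rho)$ and $\Gamma,\Gamma'=O_*(\rho)$, such that
$$
\zeta'=-\nu\zeta-M(g)\Gamma,\qquad
\langle\Gamma,v\rangle=\langle g',\zeta\rangle=O(t^{-1/2}\rho),\qquad
\langle\Gamma,\zeta\rangle\ge\tfrac14t^{-3/2}\rho^2.\tag{4}
$$

*Proof.* Evaluate $S,\mathbf n,Q$ at $(g(t),v(t))$ and $w',y,A$ at $\varphi(t)$. Put
$$
R=\rho\,e^{t^2A},\qquad\xi=R\,y/\sqrt{Q(y)}\in X.
$$
Let $\dot Q$ be the time derivative of the form $Q$. Since $(g,v)=(g_*,v_*)+O(t)$, (3) and the definition of $A$ give
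$$
\dot Q(y)/Q(y)=t^{-3/2}\kappa(w',y)+O(t^{-1/2}),\qquad R'/R=\tfrac12t^{-3/2}\bigl(\kappa(w',y)-1\bigr)+O(t).
$$
Differentiating $Q(\xi)=R^2$ yields
$$
\langle S\xi',\xi\rangle=RR'-\tfrac12\dot Q(\xi)=-R^2\bigl(\tfrac12t^{-3/2}+O(t^{-1/2})\bigr).
$$
Also $b:=\langle g',\xi\rangle=O(t^{-1/2}\rho)$, because $\langle w',y\rangle=0$. Set $\gamma=-S(\xi'+\nu\xi)+b\mathbf n$. Then
$$
\langle\gamma,v\rangle=b,\qquad\langle\gamma,\xi\rangle=R^2\bigl(\tfrac12t^{-3/2}+O(t^{-1/2})\bigr).
$$

By (b), $MSu=u+\ell(u)v$ on $X$ and $M\mathbf n=\ell_0v$, with $\ell,\ell_0$ smooth in $(g,v)$. Define $\varsigma$ by $\varsigma(t_\circ)=0$ and $\varsigma'=-\ell(\xi'+\nu\xi)+b\ell_0$. Then
$$
\xi'=-\nu\xi-M\gamma+\varsigma'v.
$$
Integrate $\ell(\xi')$ by parts. Since $\dot\ell=O(t^{-3/2})$ and $\int_0^tr^{-3/2}\rho(r)\,dr=2\rho(t)$, we get $\varsigma=O(\rho)$.

Now put $\zeta=\xi-\varsigma v$ and $\Gamma=\gamma-\varsigma g'$. The differential equation in (4) follows from the one for $v$. Both $\langle\Gamma,v\rangle$ and $\langle g',\zeta\rangle$ equal $b-\varsigma\langle g',v\rangle$. Finally,
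$$
\langle\Gamma,\zeta\rangle=\langle\gamma,\xi\rangle-2\varsigma b+\varsigma^2\langle g',v\rangle=\langle\gamma,\xi\rangle+O(t^{-1/2}\rho^2),
$$
which gives the lower bound for small $T$. Each differentiation costs only a fixed power of $1/t$, so $\Gamma,\Gamma'=O_*(\rho)$. ∎

### B.2 Convexity along the two branches

Define values by $F'=\langle g,v\rangle$ and $F(0)=0$. For $\sigma=\pm1$ and $t<t_\circ$, set $(x^\sigma,v^\sigma,g^\sigma,F^\sigma)=(x,v,g,F)$ and $\Gamma=0$. For $t\ge t_\circ$, set
$$
g^\sigma=g+\sigma\Gamma,\qquad(x^\sigma)'=v^\sigma:=-\nu x^\sigma-\Phi(g^\sigma),\qquad(F^\sigma)'=\langle g^\sigma,v^\sigma\rangle,
$$
starting at $t_\circ$ from $x+\sigma\zeta$ and $F+\sigma\langle g,\zeta\rangle$. All jumps at $t_\circ$ are $O(J)$, where $J=t_\circ^{-C}\rho(t_\circ)$. Define the convexity gap
$$
B(t,\sigma;s,\sigma')=F^\sigma(t)-F^{\sigma'}(s)-\langle g^{\sigma'}(s),x^\sigma(t)-x^{\sigma'}(s)\rangle.
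$$
With $\tilde x=(x^+-x^-)/2$ and $E=(F^+-F^-)/2-\langle g,\tilde x\rangle$, expansion gives
$$
B(t,\sigma;s,-\sigma)=B(t,\sigma;s,\sigma)+2\bigl[\sigma E+\langle\Gamma,\tilde x\rangle\bigr](s)+2\sigma\langle\Gamma(s),x^\sigma(t)-x^\sigma(s)\rangle.\tag{5}
$$

**Lemma 3 (Positive gaps).** For small $T$ and all $s,t\in[-1,T]$,
$$
B(t,\sigma;s,\sigma')\ge c_1(t-s)^2+\mathbf 1_{\sigma\ne\sigma',\,s\ge t_\circ}\,\rho(s)^2-\mathbf 1_{s\ne t}\,O(J).
$$
Moreover, $|\tilde x(T)|\ge c_T$ for some $c_T>0$ independent of $t_\circ$.

*Proof.* On one branch, the gap is
$$
\int_s^t\langle g^\sigma(r)-g^\sigma(s),v^\sigma(r)\rangle\,dr+O(J).
$$
Split the integrand into four parts.

- By (2), the part from $\bar g$ is $r-s$ times a number that is at least $8c_1-O(T^2)$.
- Since $o\perp\bar v$ at equal times, $\langle o(r)-o(s),\bar v(r)\rangle=\langle o(s),\bar v(s)-\bar v(r)\rangle=O(T^2|r-s|)$.
- The term $\langle o(r)-o(s),v^\sigma(r)-\bar v(r)\rangle$ vanishes for $r<t_\circ$. Otherwise $|o(r)-o(s)|=O(r^{-3/2}|r-s|)$, by (3) when $|r-s|\le r/2$ and by boundedness when not. As $v^\sigma(r)-\bar v(r)=O(r^2)$, the term is $O(\sqrt T|r-s|)$.
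- The part from $\Gamma$ is $O(T|r-s|+J)$.

Hence $B(t,\sigma;s,\sigma)\ge3c_1(t-s)^2-O(J)$. This also covers $\sigma\neq\sigma'$ with $s<t_\circ$.

For $t\ge t_\circ$, Taylor expansion of $\Phi(g\pm\Gamma)$ and (4) give
$$
\tilde x=\zeta+O_*(\rho^3),\qquad\tfrac12(v^++v^-)=v+O_*(\rho^2).
$$
Now $E(t_\circ)=0$, and the middle identity in (4) gives
$$
E'=\langle\Gamma,\tfrac12(v^++v^-)\rangle-\langle g',\tilde x\rangle=O_*(\rho^3).
$$
So the second term of (5) is at least $\frac13s^{-3/2}\rho(s)^2$.

The same split into two cases as above gives $|v^\sigma(r)-v^\sigma(s)|=O(s^{-3/2}|r-s|+J)$. By (4), the third term of (5) is therefore bounded in absolute value by
$$
O\bigl(s^{-1/2}\rho(s)|t-s|\bigr)+O_*(\rho(s))(t-s)^2+O(J)\le2c_1(t-s)^2+O\bigl(s^{-1}\rho(s)^2\bigr)+O(J).
$$
Adding the three terms proves the inequality for small $T$. No jump error occurs when $s=t$. The last claim follows from $|\tilde x|\ge\langle\Gamma,\tilde x\rangle/|\Gamma|$ at time $T$. ∎

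### B.3 The discrete optimizer

Put $\tau=1/K$, $\nu=\eta\lambda K$ and $x_k=\theta_k/(\eta K)$. A loss $f(\theta)=\eta K\,\mathcal F(\theta/(\eta K))$ has $g_k=\nabla\mathcal F(x_k)$, and (1) becomes
$$
x_{k+1}=(1-\nu\tau)x_k-\tau z_k.\tag{6}
$$
Keep $T$ fixed and let $K\to\infty$. Choose $t_\circ$ with $\rho(t_\circ)=\Theta(K^{-9})$. This is possible because the admissible values of $t_\circ^{-1/2}$ are $(5j/2)^{1/5}$ with $j\in\mathbb N$. Then $1/t_\circ=O(\log^2K)$. We write $\tilde O$ to hide absolute powers of $\log K$.

Let $t_k=T-1+k\tau$, and let $k_\circ$ be the first index with $t_k\ge t_\circ$. Put $\rho_k=\rho(t_k)$ for $k\ge k_\circ$ and $\rho_k=0$ before. Define $x_k^\sigma$ by running (6) from $x(t_0)$ with the prescribed gradients $g_k^\sigma=g^\sigma(t_k)$, adding a jump $\sigma\zeta(t_\circ)$ at index $k_\circ$.

**Lemma 4 (Interpolation).** For large $K$ there are $\mu=(\log K)^{-C}$ and a $2\mu$-strongly convex function $\mathcal F_0$, with $(2/\mu)$-Lipschitz gradient, such that $\nabla\mathcal F_0(x_k^\sigma)=g_k^\sigma$ for $0\le k\le K$ and $\sigma=\pm1$. Points with different $k$ are at least $\mu\tau$ apart. Also $|x_k^+-x_k^-|\ge\mu\rho_k$ and $|x_K^+-x_K^-|\ge c_T$.

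*Proof.* **Position errors.** Write $r_k^\sigma=x_k^\sigma-x^\sigma(t_k)=\bar r_k+\sigma\tilde r_k$ and $\Gamma_k=\Gamma(t_k)$. We claim that
$$
r_{k+1}^\sigma-r_k^\sigma=\tilde O(\tau^2),\qquad\tilde r_k=\tilde O(\tau\rho_k).\tag{7}
$$
By (1), $\partial z_k/\partial g_j=O(q^{k-j})$, and a constant history $g$ gives $z_k=\Phi(g)$. Consecutive prescribed gradients differ by $\tilde O(\tau)$. Hence $z_k^\sigma=\Phi(g_k^\sigma)+\tilde O(\tau)$ and $r^\sigma_{k+1}=(1-\nu\tau)r_k^\sigma+\tilde O(\tau^2)$. This proves the first claim.

For the second, consider the histories $g(t_j)+u\Gamma_j$ with $|u|\le1$. Replacing one of them by the constant history at its last value changes $\partial z_k/\partial g_j$ by $\tilde O(\tau(1+k-j)q^{k-j})$. Also, $\Gamma_j-\Gamma_k$ is $\tilde O(\tau\rho_k(k-j))$ for $k_\circ\le j\le k$, and $\tilde O(\rho_k)$ for $j<k_\circ$. Integrating over $u$ gives, for $k\ge k_\circ$,
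$$
z_k^+-z_k^-=\Phi(g_k^+)-\Phi(g_k^-)+\tilde O\bigl(\rho_k(\tau+q^{k-k_\circ})\bigr).
$$
Since $\tilde x''=O_*(\rho)$, it follows that
$$
\tilde r_{k+1}=(1-\nu\tau)\tilde r_k+\tilde O\bigl(\tau\rho_k(\tau+q^{k-k_\circ})\bigr).
$$
Summing from $\tilde r_{k_\circ}=\tilde O(\tau\rho_{k_\circ})$ proves (7).

**Function values.** Put
$$
V_k^\sigma=\sum_{j<k}\langle g_j^\sigma,r_{j+1}^\sigma-r_j^\sigma\rangle,\qquad E_k=\tfrac12(V_k^+-V_k^-)-\langle g(t_k),\tilde r_k\rangle.
$$
Then $E_k=0$ for $k<k_\circ$, and
$$
E_{k+1}-E_k=\langle\Gamma_k,\bar r_{k+1}-\bar r_k\rangle-\langle g(t_{k+1})-g(t_k),\tilde r_{k+1}\rangle=\tilde O(\tau^2\rho_{k+1}).
$$
Let $k_1$ be the last index with $\rho_k\le\sqrt\tau$. Assign to $x_k^\sigma$ the value
$$
F^\sigma(t_k)+V_k^\sigma-\sigma E_{\min(k,k_1)}.
$$
Identity (5) holds for these discrete data too. Compare its three terms with their continuous versions at $t=t_k$ and $s=t_l$. Write $\Delta=|t_k-t_l|$, which is zero or at least $\tau$.

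- The first term changes by $\tilde O(\tau\Delta^2+\tau^{3/2}\Delta)=\tilde O(\sqrt\tau\Delta^2)$.
- The second changes by $2\sigma(E_l-E_{\min(l,k_1)})+2\langle\Gamma_l,\tilde r_l\rangle=\tilde O(\sqrt\tau\rho_l^2)$. Indeed, the difference of the $E$'s is $\tilde O(\tau\rho_l)$ and vanishes unless $\rho_l>\sqrt\tau$.
- The third changes by $\tilde O(\tau\rho_l\Delta)$.

Since $J=o(\tau^2)$, Lemma 3 shows that every discrete gap satisfies
$$
B\ge\tfrac12\bigl(c_1\Delta^2+\mathbf 1_{\sigma\ne\sigma'}\rho_l^2\bigr).\tag{8}
$$

**Extension.** The corresponding differences $\Delta x$ of positions and $\Delta g$ of gradients are $\tilde O(\Delta+\mathbf 1_{\sigma\ne\sigma'}\rho_l)$. Hence $B\ge2\mu(|\Delta x|^2+|\Delta g|^2)$ for a suitable $\mu=(\log K)^{-C}$. After subtracting $\mu|x|^2$ from the data, every gap is at least $\frac\mu2|\Delta g-2\mu\Delta x|^2$.

Taylor et al. (2017) show that finite data are interpolated by a convex function with $L$-Lipschitz gradient whenever every gap is at least the squared gradient difference divided by $2L$. Apply this with $L=1/\mu$ and add $\mu|x|^2$ back.

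Smoothness now gives $B\le|\Delta x|^2/\mu$, so (8) yields the first two separation claims. The third follows from Lemma 3 and (7). ∎

## C Query Lower Bounds

**Lemma 5 (Hidden sum).** Let $\sigma$ be a uniform sign. Independently, let $s_1,\dots,s_{n-1}$ be independent and uniform on $[-U,U]$, and put $s_n=\sigma-\sum_{j<n}s_j$. An algorithm adaptively reads at most $N$ members of a finite list of linear forms in $s$. Suppose that any $N$ of these forms vanish on some vector $h$ with $\sum h_j=2$ and $\|h\|_\infty\le2$. Then the algorithm guesses $\sigma$ wrongly with probability at least $\frac12-\frac nU$.

*Proof.* Fix the algorithm's randomness, and fix one $h$ for each set of at most $N$ forms. Send an input $s$ with $\sigma=-1$ to $s+h$, where $h$ belongs to the set of forms read on $s$. The new input has $\sigma=1$ and the same transcript.

The transcript determines $h$, so the map is injective. It is piecewise a translation, so it preserves measure in $(s_1,\dots,s_{n-1})$. It leaves the cube with probability at most $2n/U$. The algorithm is wrong on one member of each remaining pair. ∎

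**Theorem 1 (Nearly every gradient is needed).** Let Assumption 1 hold, and fix $\delta\in(0,1)$ and $\Lambda\ge0$. There are $\varepsilon>0$ and $K_0$ with the following property. For all $K\ge K_0$, $\eta>0$ and $0\le\eta\lambda K\le\Lambda$, there are a point $\theta_0$ and a family of strongly convex losses with $L$-Lipschitz gradients such that:

1. the condition number and $\eta LK$ are at most $(\log K)^C$, for an absolute constant $C$;
2. the loss decreases at each of the $K$ steps, and $|\theta_K-\theta_0|$ and $K|\theta_1-\theta_0|$ are $\Theta(\eta K)$;
3. every predictor making at most $(1-\delta)K$ queries has, on some member of the family,
$$
\Pr\bigl(|\hat\theta-\theta_K|\ge\varepsilon\eta K\bigr)\ge\tfrac12-\tfrac1K.
$$

*Proof.* Use Appendix B with $T\le\delta/4$, and work in the coordinates of (6).

**Local tilts.** Around each point $a=x_k^\sigma$ take a closed ball of radius $\varrho$, where $\varrho=K^{-3/2}$ if $k<k_\circ$ and $\varrho=K^{-19/2}$ otherwise. By Lemma 4, the balls around distinct points are disjoint. Given a tilt $e$ with $|e|\le\mu\varrho/16$, put $H=\mu\varrho^2/16$ and
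$$
P(x)=\mathcal F_0(a)+\langle\nabla\mathcal F_0(a)+e,x-a\rangle+\tfrac\mu2|x-a|^2+3H.
$$
Fix a convex $C^2$ function $\chi$ with $\chi(s)=0$ for $s\le-1$ and $\chi(s)=s$ for $s\ge1$. Inside the ball, replace $\mathcal F_0$ by
$$
\mathcal F=\mathcal F_0+H\chi\bigl((P-\mathcal F_0)/H\bigr).
$$
On the ball,
$$
2H-|x-a|^2/\mu\le P-\mathcal F_0\le4H-\tfrac\mu2|x-a|^2.
$$
So $\mathcal F=\mathcal F_0$ near the boundary, while on the *inner ball* $|x-a|\le\mu\varrho/4$,
$$
\nabla\mathcal F(x)=g_k^\sigma+e+\mu(x-x_k^\sigma).\tag{9}
$$
The operation $(u,u')\mapsto u+H\chi((u'-u)/H)$ is convex, is nondecreasing in both arguments, and commutes with adding a common term. Hence $\mathcal F$ is $\mu$-strongly convex. Its gradient is Lipschitz with constant $O(1/\mu+(\varrho/\mu)^2/H)=O(\mu^{-3})$. This proves part 1.

We use nonzero tilts $e_j$ only for $j$ in
$$
I=\{j:TK\le j\le(1-2T)K\}.
$$
These indices satisfy $k_\circ-j\ge TK$, and $n=|I|>(1-\delta)K$. We first analyse the iteration as if (9) held at every step, and then check that it stays in the inner balls.

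**Steering.** For $k\le k_\circ$, let $p_k$ be the deviation of the iterate from $(x_k^++x_k^-)/2$. Let $\mathcal X$ map a perturbation of the gradient sequence to the resulting perturbation of the positions in (6). By (1), its first two derivatives are $O(1)$ in supremum norms, and each block of $D\mathcal X(0)$ is $O(\tau)$. By (9), $p=\mathcal X(e+\mu p)$. Since $\mu\to0$,
$$
p=\bigl(\mathrm{Id}-\mu D\mathcal X(0)\bigr)^{-1}D\mathcal X(0)\,e+O(\|e\|_\infty^2).\tag{10}
$$
Let $R_j$ be the block of this linear map that takes $e_j$ to $p_{k_\circ}$. For $j\in I$, the weights given to step $j$ by the averages at times $j,\dots,k_\circ-1$ sum to $1+o(1)$, and they decay geometrically. The feedback through $\mu$ contributes $O(\mu\tau)$. Therefore
$$
R_j=-\tau(1-\nu\tau)^{k_\circ-j}\bigl(M(\bar g(t_j))+o(1)\bigr).
$$

Before $k_\circ$, all prescribed gradients are positive multiples of $g_*$. By Assumption 1(a), every block of $D\mathcal X(0)$, and hence $R_j$, has range inside $\operatorname{range}M_*$. Also $M(\bar g)=M_*+O(c_0)$. With $c_0$ chosen small, $R_j$ thus maps onto $\operatorname{range}M_*$ and has a right inverse of norm $O(K)$ there. As $\zeta(t_\circ)\in X$, we can choose $u_j=O(K^{-8})$ with $R_ju_j=\zeta(t_\circ)$.

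Draw $\sigma$ and $(s_j)_{j\in I}$ as in Lemma 5 with $U=K^2$, and set $e_j=s_ju_j$. These choices define the family. Since $|s_j|\le K^3$, the tilts are $O(K^{-5})$ and so are admissible. By (10),
$$
\|p\|_\infty=O(K^{-5}),\qquad p_{k_\circ}=\sigma\zeta(t_\circ)+O(K^{-10}).
$$
The iterate at time $k_\circ$ is therefore within $O(K^{-10})$ of $x_{k_\circ}^\sigma$.

**Following the branch.** We must also control the moment estimates carried past $k_\circ$. Put $\ell=\lceil\log^2K\rceil$ and $D_i=\max\{|p_k|:k_\circ-i\ell\le k\le k_\circ\}$. The last tilt occurs at least $TK$ steps before $k_\circ$, and $q^\ell$ is smaller than every power of $1/K$. Hence, for $k_\circ-5\ell\le k<k_\circ$,
$$
|p_{k+1}-p_k|\le O(\tau)\max_{k-\ell\le j\le k}|p_j|+O(K^{-11}).
$$
It follows that $D_i\le O(K^{-9})+\tilde O(\tau)D_{i+1}$ for $i\le5$. Starting from $D_6=O(K^{-5})$, we obtain $D_1=O(K^{-9})$.

Because $\partial z_k/\partial g_j=O(q^{k-j})$, the gradient deviations before $k_\circ$ move all later positions by $O(\tau K^{-9})$ in total. So the largest deviation from branch $\sigma$ between times $k_\circ$ and $k+1$ is at most $O(K^{-10})$ plus $O(\mu)$ times the largest deviation up to time $k$. By induction it stays $O(K^{-10})$.

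All iterates thus lie in their inner balls, and the iteration we analysed is the true one. Its increments are $\tau(v^\sigma(t_k)+o(1))$. By (2), both $\langle g_*,v^\sigma\rangle$ and $\langle g^\sigma,v^\sigma\rangle$ are negative and bounded away from zero. Together with $\mathcal F(x_{k+1})-\mathcal F(x_k)\le\langle\nabla\mathcal F(x_{k+1}),x_{k+1}-x_k\rangle$, this proves part 2.

**Hiding.** The share $s_j$ affects the loss only inside the $j$-th ball, so each query can be answered by reading at most one share. If $s_j$ is unread, twice the $j$-th unit vector serves as $h$ in Lemma 5. By Lemma 4, a prediction within $\varepsilon=c_T/3$ of $x_K$ identifies $\sigma$. The failure probability, averaged over the family, is therefore at least $\frac12-n/K^2\ge\frac12-\frac1K$. Some member attains this average. ∎

For exact Muon a single step can do the amplifying, because an arbitrarily small new singular value produces a full-size motion.

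**Theorem 2 (Sharp error for Muon).** Consider exact Muon on $3\times2$ matrices with momentum $m_k=\beta m_{k-1}+g_k$, where $\beta\in[0,1)$, $m_{-1}=0$, $\lambda=0$ and $\theta_0=0$. Let $0\le N\le K-3$, $L>0$ and $p<\frac12$. Every predictor making at most $N$ queries has
$$
\Pr\bigl(\|\hat\theta-\theta_K\|_{\rm op}\ge(K-N-2)\eta\bigr)\ge p
$$
on some convex loss with $L$-Lipschitz gradient. The prediction $\hat\theta=\theta_N$ always has error at most $(K-N)\eta$.

*Proof.* The upper bound holds because $\|z_k\|_{\rm op}\le1$. For the lower bound, rescale to $\eta=1$ and put $n=N+1$. The loss will depend only on the entries $(x,y,w)=(\theta_{11},\theta_{21},\theta_{32})$. The two columns of the momentum are then orthogonal, so Muon normalizes $(m^x,m^y)$ and takes the sign of $m^w$.

Draw $\sigma,s$ as in Lemma 5, with $U$ so large that $\frac12-n/U\ge p$. Let $\alpha>0$ be sufficiently small in terms of $K$ and $U$. Define
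$$
A_k=\sum_{j\le k}\beta^{k-j}(4K-j),\qquad Y_k=-\alpha A_ks_{k+1}\ \ (0\le k<n),\qquad Y_{-1}=Y_n=0,
$$
and put $e_k=Y_k-\beta Y_{k-1}$ for $0\le k\le n$. Let $f_0=\frac12(x-4K)^2+\frac12y^2$. Let $P_k$ be its tangent plane at $(k,0)$ plus $e_ky+\frac1{32}$. Take
$$
f=\max(f_0,P_0,\dots,P_n)+\alpha^2\bigl(x-n-\tfrac12+|y-\alpha^2w|\bigr)_+.
$$
This function is convex. The piece $P_k$ is active only where $|(x,y)-(k,0)|<\frac13$, and it is the maximum near $(k,0)$.

By induction, for $k\le n$ we have $(x_k,y_k,w_k)=(k+O(\alpha^2),O(\alpha),0)$ and $m_k=(-A_k,Y_k,0)$. Hence $y_{n+1}=\sigma\alpha+O(\alpha^3)$.

From then on, as long as $\sigma y\ge\alpha/2$, the gradient is
$$
(x-4K+\alpha^2,\;y+\sigma\alpha^2,\;-\sigma\alpha^4).
$$
So $x$ increases, and since $x\le K$, each step lowers $\sigma y$ by an amount between $0$ and $(\alpha+O(\alpha^2))/(3K-1)$. The condition $\sigma y\ge\alpha/2$ therefore persists. Each of the steps $n+1,\dots,K-1$ moves $w$ by $\sigma$, giving $w_K=\sigma(K-N-2)$.

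Convolve $f$ with a smooth symmetric kernel of radius $\alpha^3$. Since $f$ is a quadratic plus a Lipschitz function, the result has a Lipschitz gradient. The gradients at the iterates are unchanged, because $f$ is a polynomial of degree at most two near them. Multiplying by a small constant brings the Lipschitz constant below $L$ and leaves Muon's path unchanged.

Each query reveals at most one of the $N+2$ linear forms $e_0,\dots,e_n$, so two of them, $e_j$ and $e_{j'}$ with $j<j'$, are unread. Put $h_{k+1}=\beta^{k-j}/A_k$ for $j\le k<j'$, and zero otherwise. Adding $h$ to $s$ changes only those two forms. The vector $h$ is nonnegative and nonzero, so it can be scaled to have sum $2$, and Lemma 5 applies. An error below $K-N-2$ would reveal $\sigma$ as the sign of $\hat\theta_{32}$. ∎

## D When Prediction Is Possible

The two propositions below follow from classical estimates. They mark the boundary of Theorem 1.

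**Proposition 2 (Gradient descent).** Let $f$ be convex on $\mathbb R^d$ with $L$-Lipschitz gradient, let $\eta L\le1$, and let $\varepsilon\in(0,\frac12)$. The $K$-th iterate of gradient descent can be found to error $\varepsilon K|\theta_1-\theta_0|$ with $O(d^2\varepsilon^{-2}\log(K/\varepsilon))$ queries.

*Proof.* If $K\le9/\varepsilon^2$, run the method. Otherwise let $u$ be the gradient flow from $\theta_0$ at time $\eta K$. The gradient step is nonexpansive, so the nonlinear Chernoff inequality (Brézis, 1973) gives $|u-\theta_K|\le\sqrt K|\theta_1-\theta_0|$. By Crandall and Liggett (1971), $n$ proximal steps of size $\eta K/n$ end within $2K|\theta_1-\theta_0|/\sqrt n$ of $u$. Take $n=\lceil36/\varepsilon^2\rceil$.

Proximal maps are nonexpansive, so it suffices to compute each to error $\varepsilon K|\theta_1-\theta_0|/(3n)$. Each subproblem has condition number at most $1+K$, and its minimizer lies within $2K|\theta_1-\theta_0|$ of $\theta_0$. The ellipsoid method (Nemirovski and Yudin, 1983) solves it with $O(d^2\log(K/\varepsilon))$ queries. ∎

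**Corollary 1 (Only Euclidean steps can be skipped).** Fix $d\ge3$ and a norm on $\mathbb R^d$ that either has a $C^\infty$ dual away from $0$ or is $\ell_p$ with $1<p<\infty$. Consider steepest descent without momentum or decay, on convex losses that are $L$-smooth in this norm with $\eta L\le1$. Require error below $\varepsilon K\|\theta_1-\theta_0\|$ with probability $2/3$.

If the norm comes from an inner product, $O_{d,\varepsilon}(\log K)$ queries suffice for every $\varepsilon>0$. Otherwise, for every $\delta>0$ there is an $\varepsilon>0$ for which more than $(1-\delta)K$ queries are needed for all large $K$.

*Proof.* In the first case, a linear change of variables reduces to Proposition 2. In the second, apply Proposition 1, Theorem 1 and equivalence of norms, noting that $\eta L\to0$ on the hard family. ∎

**Proposition 3 (The logarithm is necessary).** Consider AdamW on $\mathbb R^d$ with $\beta_1^2<\beta_2$, $\eta\lambda K\le\Lambda$ and $|\theta_0|=O(\eta K)$, on a loss with $L$-Lipschitz gradient. For $1\le N\le K$, there is a predictor with $N$ queries and error at most $\eta K\,e^{C'(1+\eta LK)}/N$, where $C'$ does not depend on $\eta,L,K$ or $N$. In particular, if $\eta LK=o(\log K)$, then $K^{o(1)}$ queries give error $\varepsilon\eta K$ for any fixed $\varepsilon>0$.

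*Proof.* Work in the coordinates of (6), where $\nabla\mathcal F$ has Lipschitz constant $\bar L=\eta LK$. By Cauchy–Schwarz and $\beta_1^2<\beta_2$, the motions $z_k$ are bounded. So $|g_j-g_k|=O(\bar L\tau|k-j|)$. Coordinatewise,
$$
|z_k-\Phi(g_k)|\le\Bigl(|m_k-g_k|+\bigl|\sqrt{m_k'}-|g_k|\bigr|\Bigr)/\epsilon_{\rm opt}=O(\bar L\tau).
$$
Thus (6) is Euler's method for $x'=-\nu x-\Phi(\nabla\mathcal F(x))$, with an extra local error $O(\bar L\tau^2)$. This vector field is $O(1+\bar L)$-Lipschitz, and $\Phi$ is bounded. By Grönwall's inequality, both $x_K$ and the result of $N$ Euler steps of size $1/N$ lie within $e^{O(1+\bar L)}/N$ of the solution at time $1$. Output the latter. ∎
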